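# SMOOTHED MODULUS ITERATION METHODS WITH POLYLOGARITHMICALLY MANY LEAST SQUARES SOLVES FOR ROTATIONALLY INVARIANT NONNEGATIVE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative constrained least squares (NNLS) problems in $n$ variables are commonly reduced to a sequence of unconstrained ones. The standard bounds on the length of this sequence grow like the condition number or like $\sqrt n$. We show that polylogarithmic length suffices when the right singular vectors of the matrix are Haar distributed and independent of the other data, including the right-hand side. The shape, the rank and the distribution of the singular values are arbitrary. Let $\kappa$ be the ratio of known upper and lower bounds on the nonzero singular values, and suppose that $\log(n\kappa/\delta)$ is at most a small constant multiple of $n$. In exact arithmetic, a deterministic two-stage method then finds an exact solution with probability at least $1-\delta$, using $O(\log^{10}(n\kappa/\delta))$ unconstrained least squares solves. The main tool is a nonasymptotic comparison of the modulus variable with a Gaussian vector.

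**Key words.** least squares problems, nonnegative constraints, modulus method, active set method, interior point method, probabilistic analysis

**AMS subject classifications.** 65F20, 90C33, 90C51, 60B20

## 1. Introduction.

We study the NNLS problem

$$\min_{x\in\mathbf R^n}\|Ax-b\|_2\quad\text{subject to}\quad x\ge 0,\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has any shape and rank. Let $\kappa$ bound the ratio of its largest to its smallest nonzero singular value. Many methods for (1.1) repeatedly solve

$$(A^{\mathrm T}A+\Omega)y=f\tag{1.2}$$

with a positive diagonal matrix $\Omega$. These are the normal equations of an unconstrained least squares problem in which $A$ is stacked on $\Omega^{1/2}$. Other methods compute least squares solutions on subsets of the columns. We call either operation a *solve*, and ask how many solves are needed.

Zheng, Hayami and Yin [17] applied the modulus method for linear complementarity problems (LCPs) to (1.1); see [2, 8] for that method. For full column rank and the optimal scalar $\Omega$, they obtained the convergence factor $(\kappa-1)/(\kappa+1)$. This gives $O(\kappa\log(1/\epsilon))$ solves for accuracy $\epsilon$. They also combined the iteration with an active set stage; a recent method of active set type is given in [14]. To examine the influence of the singular values, they experimented with $A=U\Sigma V^{\mathrm T}$, where $U$ and $V$ are random orthogonal matrices and $b$ is drawn independently.

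Randomness of $V$ alone does not improve their convergence factor. Suppose that the singular values take only the values $1$ and $\kappa$, and that $\Omega=\kappa I$. Then $(\Omega+A^{\mathrm T}A)^{-1}(\Omega-A^{\mathrm T}A)$ is $(\kappa-1)/(\kappa+1)$ times an orthogonal matrix, and the factor is attained at every step once the signs have settled.

Interior point methods vary $\Omega$ and need $O(\sqrt n)$ solves up to logarithmic factors [7]. In practice they take far fewer. For linear programming, Mizuno, Todd and Ye [12] gave a heuristic explanation based on a nonrigorous probabilistic assumption about the iterates. Rigorous analyses, in random linear programming models different from ours, gave $O(\sqrt n\log n)$ iterations with high probability [16] and $O(n\log n)$ in expectation [1]. For rotationally invariant matrices, vector approximate message passing has an exact asymptotic description [13, 6], in which $n\to\infty$ with a fixed limiting spectrum. We know of no earlier polylogarithmic bound for (1.1) that is uniform over the distribution of the singular values.

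In this paper we prove such a bound under the assumption that

$$(AQ,b)\ \text{ and }\ (A,b)\ \text{ have the same distribution for every orthogonal } Q.\tag{1.3}$$

This covers the test family above with Haar distributed $V$ and any $\Sigma$. It also covers matrices with independent $\mathcal N(0,\Gamma)$ columns, for any covariance $\Gamma$ and any independent $b$. Suppose that bounds on the nonzero singular values are known and that $n\ge C_0\log(n\kappa/\delta)$. We show that an exact solution is found with probability at least $1-\delta$ in $O(\log^{10}(n\kappa/\delta))$ solves (Theorem 4.2). In particular, the result decides the feasibility of a Gaussian system $Ax=b$, $x\ge0$, even at the threshold $m=n/2$ of Wendel [15].

The method follows a smoothing of the modulus equation, and is thus also an interior point method. The smoothing is designed so that every populated dyadic range of the modulus variable, outside the extreme tails, carries a substantial share of the duality gap. We prove that the modulus variable and its derivative behave like Gaussian vectors. Together these facts turn the usual mean square bound on the speed of the path into a bound on every component, which permits long steps.

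Several ingredients come from earlier work. Smoothing of complementarity conditions is classical [4], and weights that shorten a path were used by Lee and Sidford [9]. Our inner iteration is a form of the quadratic extension of a barrier outside a box, as used in [10]. The two orthogonal vectors in the proof of Lemma 3.2 are modeled on the two messages of [13]. That proof starts from a change of variables of Kac–Rice type (compare [5]) and uses the expected determinant formula of [11]. The sign symmetry in Section 4 goes back to [15].

Section 2 constructs the method, and Section 3 analyzes its convergence. Section 4 adds the active set stage and proves the main theorem. Section 5 contains concluding remarks.

## 2. Smoothed Modulus Iteration Methods.

We assume (1.3), and scale $A$ so that its nonzero singular values lie in $[1,\kappa]$. Multiplying $A$ on the right by an independent Haar matrix does not change the distribution of the problem. After conditioning, we may therefore take $A=U\Sigma V^{\mathrm T}$ with $U,\Sigma,b$ fixed and $V$ Haar distributed. We assume $A^{\mathrm T}b\ne0$, since otherwise $x=0$ solves (1.1).

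Fix $0<\delta\le1/2$ and put

$$N=n\kappa/\delta,\qquad L=\log N.$$

We assume throughout that $n\ge C_0L$ for a sufficiently large absolute constant $C_0$. The letters $C,c$ denote positive absolute constants, which are suppressed in $\lesssim$ and $\asymp$. A number is *moderate* if it lies in $[N^{-C},N^C]$. Norms without a subscript are Euclidean, and scalar functions act componentwise.

Let $\alpha,\varepsilon\in(0,1]$ be moderate numbers. They will be supplied by Lemma 4.1, whose proof does not use the intervening results. Set

$$B=I+\alpha^{-1}A^{\mathrm T}A,\qquad q=-A^{\mathrm T}b/\|A^{\mathrm T}b\|.$$

Then $B=V\Lambda V^{\mathrm T}$ and $q=Vq_0$, where $\Lambda$ and $q_0$ are fixed and $I\preceq\Lambda\preceq\beta_0I$ with $\beta_0=1+\kappa^2/\alpha$. Let $(x^*,\lambda^*)$ be the unique solution of the LCP

$$x\ge0,\qquad\lambda=Bx+q\ge0,\qquad x^{\mathrm T}\lambda=0.\tag{2.1}$$

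Up to a positive factor, $x^*$ minimizes $\|Ax-b\|^2+\alpha\|x\|^2$ over $x\ge0$.

For any $\omega>0$, put $g=\omega x-\lambda$ and $h=\omega x+\lambda$. The sign and complementarity conditions in (2.1) are equivalent to $h=|g|$, and $g/(2\omega)$ is the modulus variable of [17]. We replace this relation by a smooth curve that depends on parameters $\theta=(t,s_1,s_2)$. Put

$$\rho_0=200\beta_0\sqrt n,\qquad\beta=\beta_0+\rho_0,\qquad\mu_0=(3\beta)^3,\qquad t_0=-\log(1+\rho_0).$$

For $t\ge t_0$, let

$$\rho=\max(e^{-t}-1,0),\qquad\mu=\mu_0\min(1,e^{-t}),\qquad\nu_1=e^{s_1},\qquad\nu_2=e^{s_2}.$$

For a scalar $x>0$, let $\lambda=\psi_\theta(x)$ be the positive root of

$$x\lambda\,(1+\nu_1x+\nu_2\lambda)=\mu\,(1+\nu_1+\nu_2).\tag{2.2}$$

The smoothed problem is

$$B_\rho x+q=\psi_\theta(x),\qquad B_\rho=B+\rho I.\tag{2.3}$$

As $t$ increases, the shift $\rho$ is removed first, and then $\mu$ is reduced.

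We record some properties of the curve. Let $p_1$ and $p_2$ be $\nu_1x$ and $\nu_2\lambda$ divided by $1+\nu_1x+\nu_2\lambda$. Logarithmic differentiation of (2.2) gives

$$\Omega(x):=-\psi_\theta'(x)=\chi\frac{\lambda}{x},\qquad\chi=\frac{1+p_1}{1+p_2}\in[\tfrac12,2],\qquad|\partial\psi_\theta(x)|\le\lambda.\tag{2.4}$$

Here $\partial$ is the derivative in any one of $t,s_1,s_2$, taken one-sidedly at $t=0$. Along the curve we have $|d\log p_k/d\log x|\le3$ and $p_1+p_2\le1$. Hence

$$|d\log\Omega/d\log x|\le6.\tag{2.5}$$

For a vector $x$, we write $\Omega(x)$ for the corresponding diagonal matrix.

**LEMMA 2.1.** *For every $q\in\mathbf R^n$, equation (2.3) has a unique solution $x=x(\theta)>0$. Put $\lambda=\psi_\theta(x)$. There is a moderate $R\ge1$, independent of $\theta$, such that $\|q\|\le2$ implies*

$$\|x\|,\|\lambda\|\le R,\qquad x_i,\lambda_i\ge\mu/R^2.\tag{2.6}$$

*If also $\mu\le1$, then $\|x-x^*\|^2\le nR\mu^{1/3}$.*

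*Proof.* Equation (2.3) is the stationarity condition of

$$\tfrac12x^{\mathrm T}B_\rho x+q^{\mathrm T}x-\sum_i\int_1^{x_i}\psi_\theta.$$

This function is strongly convex, and $\psi_\theta(x_i)\to\infty$ as $x_i\to0$. It therefore has a unique minimizer in the open orthant.

By (2.2), $\mu/(x_i\lambda_i)$ is a convex combination of $1,x_i,\lambda_i$. Thus

$$x_i\lambda_i\min(1,x_i,\lambda_i)\le\mu\le x_i\lambda_i\max(1,x_i,\lambda_i).\tag{2.7}$$

In particular, $\min(x_i,\lambda_i)\le\sqrt{\mu_0}$. Since $\|\lambda\|\le\beta\|x\|+2$, it follows that

$$\|x\|^2-2\|x\|\le x^{\mathrm T}\lambda\le\sqrt{n\mu_0}\,\big((1+\beta)\|x\|+2\big).$$

This proves the upper bounds in (2.6), and (2.7) then gives the lower bounds. If $\mu\le1$, then $\rho=0$ and $\min(x_i,\lambda_i)\le\mu^{1/3}$. Consequently

$$\|x-x^*\|^2\le(x-x^*)^{\mathrm T}(\lambda-\lambda^*)\le x^{\mathrm T}\lambda\le nR\mu^{1/3}.\qquad\blacksquare$$

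By Lemma 2.1, we can fix $t_1=O(L)$ such that

$$\|x-x^*\|\le\varepsilon/10,\qquad\|\lambda-\lambda^*\|\le\varepsilon/10\qquad\text{at }t=t_1.\tag{2.8}$$

We can then fix $S=O(L)$ such that $\log(n^{3/2}/\|x\|)$ and $\log(n^{3/2}/\|\lambda\|)$ lie in $[-S,S]$ whenever $t_0\le t\le t_1$. Let $\Theta=[t_0,t_1]\times[-S,S]^2$. On this box, all $x_i,\lambda_i,\Omega_{ii}$ are moderate.

The parameters $s_1,s_2$ adapt the curve to the scales of $x$ and $\lambda$. We measure the mismatch by

$$\Phi(\theta,x)=\Big(\log\frac{\nu_1\|x\|}{n^{3/2}},\ \log\frac{\nu_2\|\psi_\theta(x)\|}{n^{3/2}}\Big),\qquad\Phi(\theta)=\Phi(\theta,x(\theta)).$$

The inner iteration computes $x(\theta)$ from a componentwise approximation.

**ALGORITHM 2.1. Inner Iteration**

1. *Given $\theta\in\Theta$ and $\bar x>0$, set $\bar\Omega=\Omega(\bar x)$ and $y^0=\bar x$.*
2. *For $k=0,1,\ldots,\lceil CL\rceil$*
3. &emsp;*Solve $(B_\rho+\bar\Omega)y=\psi_\theta(y^k)+\bar\Omega y^k-q$.*
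4. &emsp;*Let $y^{k+1}$ be the projection of $y$ onto the box $[e^{-1/20}\bar x,e^{1/20}\bar x]$.*
5. *Endfor*

After multiplication by $\alpha$, the system in step 3 has the form (1.2).

**LEMMA 2.2.** *If $\|\log\bar x-\log x(\theta)\|_\infty\le1/20$, then the last iterate $\tilde x$ satisfies $\|\log\tilde x-\log x(\theta)\|_\infty\le1/100$. At $t=t_0$, the hypothesis holds for $\bar x=a\mathbf 1$, where $a>0$ solves the scalar equation $\rho_0a=\psi_\theta(a)$.*

*Proof.* The box contains $x=x(\theta)$. By (2.5), $|\psi_\theta'+\bar\Omega_{ii}|\le\bar\Omega_{ii}/2$ on its $i$th side. Subtracting (2.3) from step 3 gives

$$\|\bar\Omega^{1/2}(y-x)\|\le\tfrac12\|\bar\Omega^{1/2}(y^k-x)\|.$$

The projection does not increase any component of the error. Since $x_i$ and $\bar\Omega_{ii}$ are moderate, $O(L)$ steps suffice.

At $t=t_0$ we have $a\ge1$, since otherwise (2.7) would give $\mu_0\le\rho_0^2$. The residual of $a\mathbf 1$ in (2.3) is $aB\mathbf 1+q$. Strong monotonicity yields $\|x-a\mathbf 1\|\le(a\beta_0\sqrt n+1)/\rho_0\le a/100$. ∎

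The outer iteration explores the part of $\Theta$ where $\Phi$ is small. It uses the number $K=CL^2\ge1$ from Theorem 3.4.

**ALGORITHM 2.2. Smoothed Modulus Inner Outer Iteration Method**

1. *Subdivide $\Theta$ by a rectangular grid with edge lengths in $[1/(200K),1/(100K)]$.*
2. *At each node with $t=t_0$, compute $\tilde x$ by Algorithm 2.1, starting from the vector $a\mathbf 1$ of Lemma 2.2.*
3. *Call a node accepted if its $\tilde x$ has been computed and $\|\Phi(\theta,\tilde x)\|_\infty\le1$.*
4. *While an accepted node is joined by a grid edge to an uncomputed node*
5. &emsp;*Run Algorithm 2.1 at the uncomputed node, starting from the vector of the accepted node.*
6. *Endwhile*
7. *Return $(\theta,\tilde x)$ for an accepted node with $t=t_1$. If there is none, report failure.*

There are $O((KL)^3)=O(L^9)$ nodes, and each is computed at most once. Hence the algorithm always stops after $O(L^{10})$ solves.

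## 3. Convergence Analysis.

Let a dot denote differentiation in one of $t,s_1,s_2$, and put

$$u_i=\dot x_i/x_i,\qquad w_i=x_i\lambda_i,\qquad v=\partial\psi_\theta(x).$$

From (2.3) and (2.4),

$$(B_\rho+\Omega)\dot x=v-\dot\rho x,\qquad|v_i|\le\lambda_i,\qquad|\dot\lambda_i/\lambda_i|\le1+2|u_i|.\tag{3.1}$$

These relations imply the mean square bound

$$\sum_iw_iu_i^2\le4\sum_iw_i.\tag{3.2}$$

To see this, suppose first that $\dot\rho=0$. Then $\dot x^{\mathrm T}\Omega\dot x\le v^{\mathrm T}\Omega^{-1}v\le2x^{\mathrm T}\lambda$. Otherwise $v=0$, $\dot\rho=-(1+\rho)$ and $\mu=\mu_0$. In this case (2.7) forces $\|x\|\ge2$, so that $x^{\mathrm T}B_\rho x\le2x^{\mathrm T}\lambda$. Since $B_\rho\succeq(1+\rho)I$, we again obtain $\dot x^{\mathrm T}\Omega\dot x\le x^{\mathrm T}B_\rho x\le2x^{\mathrm T}\lambda$. In both cases (3.2) follows from $\chi\ge1/2$.

Our aim is to replace (3.2) by a bound on $\|u\|_\infty$ wherever $\Phi$ is small.

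### 3.1. Distribution of the modulus variable.

In this subsection, $\Lambda$ is any diagonal matrix with $I\preceq\Lambda\preceq\beta I$, and $B=V\Lambda V^{\mathrm T}$. The results thus apply to every $B_\rho$. We write $e_k$ for the elementary symmetric polynomials. *Conditioned Haar measure on a subspace $E$* means Haar measure given the restriction of $V^{\mathrm T}$ to $E$.

**LEMMA 3.1.** *For a fixed nonnegative diagonal matrix $\Omega$,*

$$D(\Omega):=\mathbf E\det(B+\Omega)=\sum_{k=0}^n\binom nk^{-1}e_k(\Lambda)e_{n-k}(\Omega).\tag{3.3}$$

*If $\mathbf E'$ refers to conditioned Haar measure on a subspace of dimension at most four, then*

$$\beta^{-8}D\le\mathbf E'\det(B+\Omega)\le\beta^8D,\qquad\big(\mathbf E'\det(B+\Omega)^2\big)^{1/2}\le(n+2)\beta^8D.$$

*Proof.* By the Cauchy–Binet formula,

$$\det(B+\Omega)=\sum_{|J|=|J'|}\det(V_{JJ'})^2\prod_{j\in J'}\Lambda_{jj}\prod_{i\notin J}\Omega_{ii}.$$

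For $|J|=k$, the variable $X=\det(V_{JJ'})^2$ has mean $\binom nk^{-1}$ by symmetry. This gives (3.3).

Let $G$ be an $n\times k$ standard Gaussian matrix, and let $G_1$ consist of its first $k$ rows. The matrix $G(G^{\mathrm T}G)^{-1/2}$ is a Haar frame independent of $G^{\mathrm T}G$. Hence $Y=\det(G_1)^2$ is distributed as $X$ times an independent positive variable. Since $Y$ is a product of independent chi-square variables with $1,\ldots,k$ degrees of freedom,

$$\frac{\mathbf EX^2}{(\mathbf EX)^2}\le\frac{\mathbf EY^2}{(\mathbf EY)^2}=\prod_{j=1}^k\Big(1+\frac2j\Big)\le(n+2)^2.$$

All coefficients in the expansion are nonnegative. Minkowski's inequality therefore gives $(\mathbf E\det(B+\Omega)^2)^{1/2}\le(n+2)D$.

To impose the conditioning, replace $V^{\mathrm T}$ by $OV^{\mathrm T}$. Here $O$ is a product of at most four reflections that carries the restriction of $V^{\mathrm T}$ to the prescribed one, and depends only on these restrictions. The result has the conditioned law. The new matrix $B'$ satisfies $\operatorname{rank}(B'-B)\le8$ and

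$$\beta^{-1}(B+\Omega)\preceq B'+\Omega\preceq\beta(B+\Omega).$$

Thus the two determinants differ by a factor of at most $\beta^8$. ∎

The next lemma is the main probabilistic tool. It says that the modulus variable, for a suitable $\omega$, has every scale-invariant property that a Gaussian vector has with overwhelming probability.

Let $E$ be a fixed subspace of dimension $d\le2$, and let $\Pi$ be the orthogonal projector onto $E^\perp$. Let $V$ have conditioned Haar measure on $E$, and let $\xi$ be an independent standard Gaussian vector. Let $\Psi$ be either $\psi_\theta$ on the open orthant, or a fixed affine map on $\mathbf R^n$ with negative diagonal Jacobian. For a fixed $q_0$, define $y$ by

$$By+Vq_0+\tau\xi=\Psi(y).\tag{3.4}$$

**LEMMA 3.2.** *Fix $c_1\ge1$ and $\tau\in[N^{-c_1},1]$. Let $\mathcal Y$ be the set of $y$ satisfying*

$$\|y\|,\|\Psi(y)\|\le N^{c_1},\qquad\|\Pi y\|,\|\Pi\Psi(y)\|\ge N^{-c_1}.$$

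*There is a constant $C$, depending only on $c_1$, such that every measurable cone $\mathcal C\subset E^\perp$, not necessarily convex, satisfies*

$$\mathbf P\big(y\in\mathcal Y\ \text{and}\ \Pi(\omega y-\Psi(y))\in\mathcal C\ \text{for all }\omega>0\big)\le N^C\,\mathbf P(\Pi\xi\in\mathcal C).$$

*Proof.* Constants in this proof may depend on $c_1$. Write $\Omega=-\Psi'(y)$, and let $\gamma_\tau$ be the density of $\tau\xi$. For fixed $V$, equation (3.4) defines a diffeomorphism between $y$ and $\xi$. The conditional density of $y$ is

$$\gamma_\tau\big(V^{\mathrm T}\Psi(y)-\Lambda V^{\mathrm T}y-q_0\big)\det(B+\Omega).\tag{3.5}$$

The first factor depends only on the restriction of $V^{\mathrm T}$ to $E+\operatorname{span}(y,\Psi(y))$. By Lemma 3.1, the density $p$ of $y$ satisfies

$$p(y)\le\beta^8D(\Omega)f(y),\qquad f(y)=\mathbf E\,\gamma_\tau\big(V^{\mathrm T}\Psi(y)-\Lambda V^{\mathrm T}y-q_0\big).\tag{3.6}$$

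Fix $y\in\mathcal Y$. We bound the contribution of each term of (3.3) separately.

*Step 1: choice of two parameters.* Given $k$, put $a=(k+\frac12)/(n+1)$ and $\omega'=\omega(1-a)/a$. Choose $\omega>0$ so that

$$g=\omega y-\Psi(y),\qquad g'=\omega'y+\Psi(y)$$

satisfy $\Pi g\perp\Pi g'$. This is a quadratic equation in $\omega$ with exactly one positive root. By the Cauchy–Schwarz inequality, $\omega\|\Pi y\|/\|\Pi\Psi(y)\|$ lies between $1$ and $a/(1-a)$. Thus $\omega$ and $\omega'$ are moderate.

The integer $k$ is a mode of the binomial distribution with parameters $n,a$. Hence

$$\binom nk\omega^k\omega'^{\,n-k}\ge\frac{(\omega+\omega')^n}{n+1}.$$

Also $e_k(\Lambda)\omega'^{\,n-k}\le\det(\Lambda+\omega'I)$ and $e_{n-k}(\Omega)\omega^k\le\det(\Omega+\omega I)$. With $T=(\Lambda+\omega'I)/(\omega+\omega')$, we obtain

$$\binom nk^{-1}e_k(\Lambda)e_{n-k}(\Omega)\le(n+1)\det T\,\det(\Omega+\omega I).\tag{3.7}$$

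*Step 2: cancellation of the spectrum.* We have the identity

$$V^{\mathrm T}\Psi(y)-\Lambda V^{\mathrm T}y=\frac{\omega I-\Lambda}{\omega+\omega'}V^{\mathrm T}g'-TV^{\mathrm T}g.$$

Condition on the restriction of $V^{\mathrm T}$ to $E+\operatorname{span}(g')$. The right side is then a fixed vector minus $TZ$, where $Z=V^{\mathrm T}\Pi g$. The vector $Z$ is uniform on the sphere of radius $r=\|\Pi g\|$ in a subspace of dimension $j\ge n-3$.

Fix a moderate $\tau'$, independent of $y$ and $k$, such that $\tau'\le\tau/\|T\|$. The vector $\tau T^{-1}\xi$ is distributed as $\tau'\xi$ plus an independent Gaussian vector. It follows that $f(y)$ is at most $(\det T)^{-1}$ times the supremum $M$ of the density of $Z+\tau'\xi$.

Let $\mathrm{vol}_j$ be the volume of the unit ball in $\mathbf R^j$. Let $\gamma$ be a Gaussian density on $\mathbf R^j$ with covariance $\tau'^2I$ and any center. The divergence theorem, applied to the field $\gamma(z)z/r$, shows that

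$$\int_{\|z\|=r}\gamma\le\frac jr+\int\|\nabla\gamma\|\le\frac jr+\frac{\sqrt j}{\tau'}.$$

For $r\ge\tau'$, this gives $M\le2\tau'^{-(n-j+1)}/(\mathrm{vol}_j\,r^{j-1})$. For $r<\tau'$, we use $M\le\tau'^{-n}$. Now $r\le N^C$, $\mathrm{vol}_n\le8\,\mathrm{vol}_j$ and $\mathrm{vol}_n\le6$. In both cases, therefore,

$$f(y)\le\frac{N^C\varphi(g)}{\det T},\qquad\varphi(g):=\frac1{\mathrm{vol}_n\,(\|\Pi g\|+\tau'/n)^n}.\tag{3.8}$$

The factors $\det T$ in (3.7) and (3.8) cancel.

*Step 3: integration.* Round each $\omega$ upward to a multiple of $\tau'N^{-c_1}/n^2$. This increases $\det(\Omega+\omega I)$ and changes $\varphi(g)$ by a factor of at most $e$. The rounded values belong to a fixed set $\mathcal W$ of at most $N^C$ moderate numbers. By (3.6)–(3.8),

$$p(y)\le N^C\sum_{\omega\in\mathcal W}\det(\Omega+\omega I)\,\varphi(\omega y-\Psi(y)),\qquad y\in\mathcal Y.$$

For fixed $\omega$, the map $y\mapsto\omega y-\Psi(y)$ is injective and has Jacobian determinant $\det(\Omega+\omega I)$. Thus, for a moderate $R_1$, the probability in question is at most

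$$N^C\int_{\|g\|\le R_1,\ \Pi g\in\mathcal C}\varphi(g)\,dg.$$

In polar coordinates on $E^\perp$, the integral is bounded by

$$(2R_1)^d\,\mathbf P(\Pi\xi\in\mathcal C)\,\frac{(n-d)\,\mathrm{vol}_{n-d}}{\mathrm{vol}_n}\int_0^{R_1}\frac{r^{n-d-1}\,dr}{(r+\tau'/n)^n}.$$

The last integrand is at most $(n/\tau')^{d+1}$, and $\mathrm{vol}_{n-d}/\mathrm{vol}_n\le n^2$. This proves the lemma. ∎

### 3.2. Componentwise speed of the path.

We use two properties of Gaussian vectors. Let $P_0$ be the standard normal measure on $\mathbf R$, and let $\ell\ge C\log n$. Call $\eta\in\mathbf R^n$ *regular* if $\|\eta\|_\infty\le\sqrt\ell$, $\|\eta\|\le2\sqrt n$, and every interval $\mathcal I$ satisfies

$$\big|\#\{i:\eta_i\in\mathcal I\}-nP_0(\mathcal I)\big|\le\tfrac12nP_0(\mathcal I)+\ell.$$

Given $x$ and $\lambda$, call $\zeta\in\mathbf R^n$ *spread* if $\|\zeta\|_\infty\le\sqrt\ell$ and

$$\|\zeta_J\|\le2\sqrt{|J|},\qquad\operatorname{dist}\big(\zeta_J,\operatorname{span}(x_J,\lambda_J)\big)\ge\tfrac12\sqrt{|J|}$$

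for every set $J=\{i:x_i\in\mathcal I\}$, with $\mathcal I$ an interval, such that $|J|\ge\ell$.

A standard Gaussian vector fails either property with probability at most $Cn^2e^{-c\ell}$. For regularity, apply Bernstein's inequality to the intervals whose endpoints are $n$-quantiles of $P_0$, and approximate other intervals from inside and outside. For the second property, apply chi-square tail bounds to the at most $n^2$ sets $J$.

The following lemma is deterministic.

**LEMMA 3.3.** *Let $n\ge C\ell$, $x>0$, $\lambda=\psi_\theta(x)$ and $\|\Phi(\theta,x)\|_\infty\le4$. Suppose that $\sum_iw_iu_i^2\le5\sum_iw_i$ and*

$$\omega x-\lambda=\sigma\eta,\qquad(\tilde\omega+\Omega_{ii})x_iu_i=v_i+a_1x_i+a_2\lambda_i+\tilde\sigma\zeta_i\quad(1\le i\le n).\tag{3.9}$$

*Here $\omega,\tilde\omega,\sigma,\tilde\sigma>0$, the numbers $a_1,a_2$ are real, $|v_i|\le\lambda_i$, $\eta$ is regular, and $\zeta$ is spread. Then $\|u\|_\infty\lesssim\ell^2$.*

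*Proof.* Parametrize the scalar curve (2.2) by $g=\omega x-\lambda\in\mathbf R$. Write $h(g)=\omega x+\lambda$ and $h_0=h(0)$. Monotonicity of the curve and (2.4) give

$$\max(|g|,h_0/2)\le h\le|g|+h_0,\qquad|h'|\le1,\qquad\frac{d\log x}{dg}\asymp-\frac{d\log\lambda}{dg}\asymp\frac1h.\tag{3.10}$$

Put $g_i=\sigma\eta_i$, $h_i=h(g_i)$ and $H=\sigma+h_0$.

*Step 1: the weights.* At least $cn$ components of $\eta$ lie in each of $[1,2]$ and $[-2,-1]$. Together with (3.10) and $\|\eta\|\le2\sqrt n$, this shows that $\omega\|x\|\asymp\|\lambda\|\asymp\sqrt nH$. The bound on $\Phi$ then gives

$$1+\nu_1x_i+\nu_2\lambda_i\asymp1+nh_i/H.$$

By (2.2), the weights $w_i$ are comparable to a common multiple of $m_i:=(1+nh_i/H)^{-1}$.

If $h_0\ge\sigma$, then $\sum_im_i\lesssim1$. Otherwise $m_i\lesssim(1+n|\eta_i|)^{-1}$. Regularity gives $\#\{i:n|\eta_i|\le2^k\}\lesssim2^k+\ell$, and summation over dyadic ranges yields $\sum_im_i\lesssim\log n+\ell\lesssim\ell$.

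Define

$$d_i=\tilde\omega x_i+\lambda_i,\qquad f_i=\frac{a_1x_i+a_2\lambda_i}{d_i},\qquad\tilde u_i=f_i+\frac{\tilde\sigma\zeta_i}{d_i}.$$

By (2.4) and (3.9), $|\tilde u_i|\le2|u_i|+1$ and $|u_i|\le2|\tilde u_i|+2$. It suffices to bound $\tilde u$, for which we have

$$\sum_im_i\tilde u_i^2\lesssim\ell.\tag{3.11}$$

*Step 2: local averaging.* Let $C_*$ be a large constant. Consider a point $\bar g$ with $|\bar g|\le2\sigma$ and $\bar h:=h(\bar g)\ge C_*\ell H/n$. Let $\bar d$ be the value of $\tilde\omega x+\lambda$ at this point, and set

$$J=\{i:|g_i-\bar g|\le\tfrac12\min(\bar h,\sigma)\}.$$

Since $\min(\bar h/\sigma,1)\ge\bar h/(2H)$, regularity gives $|J|\gtrsim n\bar h/H$ and $|J|\ge\ell$. By (3.10), $h_i\asymp\bar h$ and $d_i\asymp\bar d$ on $J$. Hence $m_i\gtrsim1/|J|$ there, and (3.11) gives

$$\|(a_1x+a_2\lambda+\tilde\sigma\zeta)_J\|\lesssim\sqrt{\ell|J|}\;\bar d.$$

The set $J$ is defined by an interval of values of $x_i$, and $\zeta$ is spread. The lower bound on the distance, followed by the upper bound on $\|\zeta_J\|$, gives

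$$\tilde\sigma\lesssim\sqrt\ell\,\bar d,\qquad\min_{i\in J}|f_i|\lesssim\sqrt\ell.\tag{3.12}$$

Since $n\ge C\ell$, this applies in particular to $\bar g=\pm2\sigma$, where $\bar h\asymp H$.

*Step 3: the terms $f_i$.* By (3.12), there are two indices, denoted by $+$ and $-$, with $\pm g_\pm\in[3\sigma/2,5\sigma/2]$ and $|f_\pm|\lesssim\sqrt\ell$. Put $\varrho_i=\tilde\omega x_i/\lambda_i$. The number $f_i$ is an affine function of $\pi_i=\varrho_i/(1+\varrho_i)$, which increases with $g_i$. Hence $|f_i|\lesssim\sqrt\ell$ whenever $g_-\le g_i\le g_+$.

Suppose that $g_i>g_+$. Since $\omega(x_i-x_+)\le g_i-g_+$ and $\omega x_+\gtrsim H$, (2.4) gives

$$\varrho_i/\varrho_+\le(x_i/x_+)^3\le(1+C\sqrt\ell\,\sigma/H)^3.$$

On the other hand, $\log(\varrho_+/\varrho_-)\gtrsim\sigma/H$ by (3.10). As $\sigma\le H$, it follows that

$$\frac{\pi_i-\pi_+}{\pi_+-\pi_-}\le\frac{\varrho_i/\varrho_+-1}{1-\varrho_-/\varrho_+}\lesssim\ell^{3/2}.$$

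Affine extrapolation gives $|f_i|\lesssim\ell^2$. The case $g_i<g_-$ follows by exchanging the roles of $\omega x$ and $\lambda$.

*Step 4: conclusion.* There are three cases.

- If $h_i<C_*\ell H/n$, then $m_i\gtrsim1/\ell$, and (3.11) directly gives $|\tilde u_i|\lesssim\ell$.
- If $h_i\ge C_*\ell H/n$ and $|g_i|\le2\sigma$, then (3.12) with $\bar g=g_i$ gives $\tilde\sigma|\zeta_i|/d_i\lesssim\ell$.
- If $g_i>2\sigma$, compare with $\bar g=2\sigma$. Between these points $x$ increases by a factor $O(\sqrt\ell)$, so $\lambda$ decreases by a factor $O(\ell)$. Thus $d_i\gtrsim\bar d/\ell$ and $\tilde\sigma|\zeta_i|/d_i\lesssim\ell^2$. The case $g_i<-2\sigma$ is symmetric.

Together with Step 3, these estimates prove the lemma. ∎

**THEOREM 3.4.** *Under the assumptions of Section 2, there is $K=CL^2$ such that the following holds with probability at least $1-\delta/2$. At every $\theta\in\Theta$ with $\|\Phi(\theta)\|_\infty\le3$, each partial derivative of each $\log x_i(\theta)$ has absolute value at most $K$.*

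*Proof.* We treat the closed halves $t\le0$ and $t\ge0$ of $\Theta$ separately. Allow perturbations of norm at most one in $q$ and in the right side of the linear system (3.1). All $x_i,\lambda_i$ remain moderate by (2.6). The first and second derivatives of $\psi$ in $(x,\theta)$ are then at most $N^C$, and $\|(B_\rho+\Omega)^{-1}\|\le1$. Hence $\log x$, $\log\lambda$, $\Phi$ and $u$ are $N^C$-Lipschitz functions of $\theta$ and the perturbations, uniformly in $V$.

It therefore suffices to prove the bound at the points of a fixed net of size $N^C$, under the condition $\|\Phi(\theta)\|_\infty\le7/2$. Fix such a point and a direction of differentiation. We show that the failure probability is at most $N^{-c_2}$, for any prescribed constant $c_2$. Since $\delta\ge1/N$, a union bound then completes the proof.

Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $V$. For the rest of the proof, let $x,\lambda,y,u$ denote the perturbed quantities defined by

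$$B_\rho x+q+\tau\xi=\psi_\theta(x)=\lambda,\qquad(B_\rho+\Omega)y=v-\dot\rho x-\tau\xi',\qquad u_i=y_i/x_i,$$

with $\Omega$ and $v$ evaluated at the perturbed $x$. Except with probability $2e^{-cn}$, we have $\|\xi\|,\|\xi'\|\le2\sqrt n$. Choose a moderate $\tau$ so small that, on this event, the perturbation changes $\log x,\log\lambda,u$ by at most $1/100$ in each component. Then $\|\Phi(\theta,x)\|_\infty\le4$, and (3.2) holds with $5$ in place of $4$. It remains to establish (3.9).

First apply Lemma 3.2 with $E=\{0\}$ and $\Psi=\psi_\theta$. Let $\mathcal C$ be the complement of the set of positive multiples of regular vectors. By (2.6), $x\in\mathcal Y$ for a suitable $c_1$. Thus the first relation in (3.9) holds except with probability $N^Ce^{-c\ell}$.

Next condition on $x$, which we may assume to satisfy (2.6), and on the restriction of $V^{\mathrm T}$ to $E=\operatorname{span}(x,\lambda)$. Let $\mathbf P'$ be the product of conditioned Haar measure on $E$ and the law of $\xi'$. The Gaussian factor in (3.5) is now constant. The true conditional law of $(V,\xi')$ therefore has density

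$$\det(B_\rho+\Omega)\big/\mathbf E'\det(B_\rho+\Omega)$$

with respect to $\mathbf P'$. By Lemma 3.1 and the Cauchy–Schwarz inequality, an event $\mathcal E$ has true conditional probability at most

$$(n+2)\beta^{16}\,\mathbf P'(\mathcal E)^{1/2}.\tag{3.13}$$

Under $\mathbf P'$, Lemma 3.2 applies with $q_0=0$ and $\Psi(y)=v-\dot\rho x-\Omega y$. Given $V$, both $y$ and $\Psi(y)$ are Gaussian, with means of norm at most $N^C$ and moderate covariance eigenvalues. Hence $\mathbf P'(y\notin\mathcal Y)\le N^{C-c_1}$, with $C$ independent of $c_1$.

Take for $\mathcal C$ the complement in $E^\perp$ of $\{\tilde\sigma\Pi\zeta:\tilde\sigma>0,\ \zeta\text{ spread}\}$. Outside an event of $\mathbf P'$-probability at most

$$N^{C-c_1}+N^{C(c_1)}e^{-c\ell},$$

there are $\tilde\omega,\tilde\sigma>0$ and a spread $\zeta$ such that

$$(\tilde\omega I+\Omega)y-v+\dot\rho x-\tilde\sigma\zeta\in\operatorname{span}(x,\lambda).$$

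This is the second relation in (3.9).

Choose $c_1$ large, then $\ell=CL$ with $C$ large, and finally $C_0$ large. With (3.13), the sum of the failure probabilities is at most $N^{-c_2}$. Lemma 3.3 gives $\|u\|_\infty\lesssim L^2$, and the unperturbed vector satisfies the same bound. ∎

### 3.3. Convergence of the outer iteration.

We use the following theorem of Browder [3]. Let $X\subset\mathbf R^k$ be nonempty, compact and convex, and let $f:[t_0,t_1]\times X\to X$ be continuous. Then $\{(t,s):f(t,s)=s\}$ has a connected component that meets both $t=t_0$ and $t=t_1$.

**THEOREM 3.5.** *On the event of Theorem 3.4, Algorithm 2.2 returns a pair $(\theta,\tilde x)$ with $t=t_1$ and $\|\log\tilde x-\log x(\theta)\|_\infty\le1/100$.*

*Proof.* Wherever $\|\Phi\|_\infty\le3$, (3.1) shows that the partial derivatives of $\Phi$ are bounded by $4K$. Consider a path made of segments parallel to the axes, of total length at most $3/(100K)$, that starts where $\|\Phi\|_\infty\le2$. By continuity it stays in the region $\|\Phi\|_\infty\le3$, and $\Phi$ changes by at most $0.12$ along it.

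We show by induction that every computed vector has logarithmic error at most $1/100$. At $t=t_0$, this is Lemma 2.2. At an accepted node, the induction hypothesis and (2.4) give $\|\Phi(\theta)\|_\infty\le1.02$. Thus $\log x$ changes by at most $1/100$ along an incident edge. The starting error at the neighboring node is at most $2/100$, so Lemma 2.2 applies again.

Now apply Browder's theorem with $X=[-S,S]^2$ and

$$f(t,s)=\big(\log(n^{3/2}/\|x\|),\ \log(n^{3/2}/\|\lambda\|)\big).$$

It gives a connected set of zeros of $\Phi$ joining the faces $t=t_0$ and $t=t_1$. Every vertex of a closed grid cell meeting this set satisfies $\|\Phi\|_\infty\le0.12$, and is therefore accepted once it is computed. The union of these cells is connected, and intersecting cells share a vertex. Their edges thus contain a path between the two faces, and Algorithm 2.2 accepts every node on this path. ∎

## 4. Two-Stage Method with Active Set Strategy.

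As in [17], the first stage is used to identify the active set, and the second stage works on the free variables. Here one pass through the two stages suffices. We write $A_{\mathcal F}$ for the columns of $A$ indexed by $\mathcal F$, and $A_{\mathcal F}^+$ for the pseudoinverse.

**ALGORITHM 4.1. Two-Stage Smoothed Modulus Method**

1. ***First Stage.*** *Compute $(\theta,\tilde x)$ by Algorithm 2.2, and set $\mathcal F=\{i:\tilde x_i>\psi_\theta(\tilde x_i)\}$.*
2. ***Second Stage.*** *Return the vector that equals $A_{\mathcal F}^+b$ on $\mathcal F$ and zero elsewhere.*

**LEMMA 4.1.** *There are moderate $\alpha,\varepsilon\in(0,1]$, depending only on $n,\kappa,\delta$, such that the following statements hold with probability at least $1-\delta/2$:*

(i) *$x_i^*+\lambda_i^*\ge\varepsilon$ for every $i$;*

(ii) *if $\mathcal F$ is the support of $x^*$, then $A_{\mathcal F}^+b$, extended by zero, solves (1.1).*

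*Proof.* Let $r=\operatorname{rank}A$. Rotate the rows and discard the component of $b$ orthogonal to the range of $A$. We may then write $A=\Sigma W^{\mathrm T}$, where $W$ is an $n\times r$ Haar frame and $I\preceq\Sigma\preceq\kappa I$. Scale $b$ so that $b'=\Sigma^{-1}b$ is a unit vector. Then $1\le\|A^{\mathrm T}b\|\le\kappa^2$.

Fix any set $\mathcal F$ of $k$ indices, with complement $\mathcal A$. Define $z(\alpha)$ by

$$z_{\mathcal F}=(A_{\mathcal F}^{\mathrm T}A_{\mathcal F}+\alpha I)^{-1}A_{\mathcal F}^{\mathrm T}b,\qquad z_{\mathcal A}=\begin{cases}A_{\mathcal A}^{\mathrm T}(A_{\mathcal F}z_{\mathcal F}-b),&k<r,\\[2pt] \alpha^{-1}A_{\mathcal A}^{\mathrm T}(A_{\mathcal F}z_{\mathcal F}-b),&k\ge r.\end{cases}$$

If $\mathcal F$ is the support of $x^*$, these blocks are positive multiples of $x^*_{\mathcal F}$ and $\lambda^*_{\mathcal A}$. In that case

$$x^*+\lambda^*\ge\alpha\kappa^{-2}z(\alpha)\ge0.\tag{4.1}$$

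For $k\ge r$, the two blocks are obtained by applying $A_{\mathcal F}^{\mathrm T}$ and $-A_{\mathcal A}^{\mathrm T}$ to $(A_{\mathcal F}A_{\mathcal F}^{\mathrm T}+\alpha I)^{-1}b$. Since $A_{\mathcal F}$ has rank $j=\min(k,r)$ almost surely, the limit $z(0)$ exists in both cases.

A $j\times j$ submatrix of $W$ is distributed as $G_1(G^{\mathrm T}G)^{-1/2}$, where $G$ is an $n\times j$ Gaussian matrix with top square block $G_1$. The distance of each column of $G_1$ from the span of the others is the absolute value of a standard normal variable. The smallest singular value of $G_1$ is at least $j^{-1/2}$ times the least of these distances, and $\mathbf E\|G\|^2\le n^2$. Thus, with probability at least $1-\delta/4$, the nonzero singular values of $A_{\mathcal F}$ are moderate. The resolvent identity then gives

$$\|z(\alpha)-z(0)\|\le\alpha N^C,\tag{4.2}$$

with $C$ independent of $\alpha$.

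Next we bound the nonempty blocks of $z(0)$ from below. Subscripts on $W$ select rows. The normal equations give

$$\|z_{\mathcal F}(0)\|\ge\kappa^{-2}\|(A^{\mathrm T}b)_{\mathcal F}\|.$$

If $k\ge r$, then

$$\|z_{\mathcal A}(0)\|=\|(I-W_{\mathcal A}W_{\mathcal A}^{\mathrm T})^{-1}W_{\mathcal A}b'\|\ge\|(Wb')_{\mathcal A}\|.$$

If $k<r$, then

$$\|z_{\mathcal A}(0)\|=\|A^{\mathrm T}(A_{\mathcal F}z_{\mathcal F}(0)-b)\|\ge\operatorname{dist}(b',\operatorname{range}W_{\mathcal F}^{\mathrm T}),$$

and this range is a uniformly distributed proper subspace of $\mathbf R^r$. Hence each block norm is at least $\kappa^{-2}$ times the absolute value of a coordinate of a uniform unit vector in dimension at most $n$. Such a coordinate lies in $[-a,a]$ with probability at most $\sqrt n\,a$.

Rotations within $\mathcal F$ and within $\mathcal A$ show that the direction of each block is also uniform. Take $a=\delta/(8n^{3/2})$ and $\varepsilon_1=a^2/(2\kappa^2)$. A union bound gives $\min_i|z_i(0)|\ge2\varepsilon_1$ with probability at least $1-\delta/4$. Choose a moderate $\alpha\le1$ so that the right side of (4.2) is at most $\varepsilon_1$. Then the event

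$$\mathcal E_{\mathcal F}=\big\{\min_i|z_i(0)|<2\varepsilon_1\ \text{ or }\ \|z(\alpha)-z(0)\|_\infty>\varepsilon_1\big\}$$

has probability at most $\delta/2$.

It remains to pass from a fixed $\mathcal F$ to the random support. The blocks of $z(\alpha)$ are nonzero multiples of $(B_{\mathcal F\mathcal F})^{-1}q_{\mathcal F}$ and $((B^{-1})_{\mathcal A\mathcal A})^{-1}(B^{-1}q)_{\mathcal A}$. Both $q$ and $B^{-1}q$ are uniform on spheres, so the nonempty blocks are almost surely nonzero. As their directions are uniform, $z(\alpha)$ almost surely has no zero component.

Changing the sign of a column of $A$ changes the sign of the corresponding component of $z$. It preserves both $\mathcal E_{\mathcal F}$ and the distribution of the problem. Consequently

$$\sum_{\mathcal F}\mathbf P\big(z(\alpha)\ge0,\ \mathcal E_{\mathcal F}\big)=2^{-n}\sum_{\mathcal F}\mathbf P(\mathcal E_{\mathcal F})\le\delta/2.$$

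With probability at least $1-\delta/2$, the support of $x^*$ therefore satisfies $z(\alpha)\ge\varepsilon_1\mathbf 1$ and $z(0)>0$. By (4.1), statement (i) holds with $\varepsilon=\alpha\varepsilon_1/\kappa^2$.

Finally, $z_{\mathcal F}(0)=A_{\mathcal F}^+b$ is positive. At its extension by zero, the gradient $A^{\mathrm T}(Ax-b)$ vanishes on $\mathcal F$. On $\mathcal A$, it equals $z_{\mathcal A}(0)$ if $k<r$ and zero otherwise. These are the Karush–Kuhn–Tucker conditions of (1.1), which proves (ii). ∎

We can now state the main result.

**THEOREM 4.2.** *There are absolute constants $C,C_0$ with the following property. Let $(A,b)$ satisfy (1.3), where $A\in\mathbf R^{m\times n}$ has any rank and its nonzero singular values lie in a known interval $[1,\kappa]$. Let $0<\delta\le1/2$ and $n\ge C_0\log(n\kappa/\delta)$. In exact arithmetic, Algorithm 4.1 performs at most*

$$C\log^{10}(n\kappa/\delta)$$

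*solves. With probability at least $1-\delta$, it returns an exact solution of the NNLS problem (1.1).*

*Proof.* The number of solves was bounded in Section 2, and the second stage adds one. With probability at least $1-\delta$, the conclusions of Theorem 3.5 and Lemma 4.1 both hold. If $x_i^*>0$, then $x_i^*\ge\varepsilon$ and $\lambda_i^*=0$. By (2.8) and (2.4),

$$\tilde x_i\ge0.9\,e^{-0.01}\varepsilon>0.1\,e^{0.02}\varepsilon\ge\psi_\theta(\tilde x_i).$$

If $x_i^*=0$, then $\lambda_i^*\ge\varepsilon$, and in the same way $\tilde x_i<\psi_\theta(\tilde x_i)$. Thus the first stage finds the support of $x^*$, and Lemma 4.1(ii) completes the proof. ∎

**COROLLARY 4.3.** *Let $A\in\mathbf R^{m\times n}$ have independent standard normal entries, and let $b$ be independent of $A$. Suppose that $0<\delta\le1/2$ and $n\ge C\log(mn/\delta)$. With probability at least $1-\delta$, problem (1.1) is solved exactly with $O(\log^{10}(mn/\delta))$ solves. In particular, this decides whether $Ax=b$ has a nonnegative solution.*

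*Proof.* Apply the column distance argument of Lemma 4.1 to a largest square submatrix of $A$, and use $\mathbf E\|A\|^2\le mn$. With probability at least $1-\delta/2$, the nonzero singular values lie in $[(mn/\delta)^{-C},(mn/\delta)^C]$. Conditioning on this event preserves (1.3). Now rescale $A$ and apply Theorem 4.2 with $\delta/2$. ∎

## 5. Concluding Remarks.

For rotationally invariant NNLS problems with $n\ge C_0\log(n\kappa/\delta)$, a sequence of polylogarithmically many unconstrained least squares problems was shown to give an exact solution with probability at least $1-\delta$. The bound is uniform over the rank and the distribution of the singular values. This uniformity comes from Lemma 3.2, where the spectrum cancels between the expected Jacobian and the density of the residual.

The exponent ten and the constants have not been optimized, and no claim of practical efficiency is made. We count exact solves, and not the conjugate gradient steps that an iterative solver would spend on them. The proof uses the particular curve (2.2), so it does not give the same bound for the logarithmic central path. Assumption (1.3) also excludes right-hand sides $b=Ax^\circ$ with a prescribed $x^\circ\ne0$, and that case is left open.

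## REFERENCES

[1] K. M. Anstreicher, J. Ji, F. A. Potra, and Y. Ye, *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Math. Oper. Res., 24 (1999), pp. 176–192.

[2] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[3] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., 4 (1960), pp. 183–191.

[4] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[5] Z. Fan, S. Mei, and A. Montanari, *TAP free energy, spin glasses and variational inference*, Ann. Probab., 49 (2021), pp. 1–45.

[6] C. Gerbelot, A. Abbara, and F. Krzakala, *Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices*, in Proc. Conference on Learning Theory, 2020.

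[7] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

[8] B. Kumar, A. K. S. Sengar, and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review*, arXiv:2611.23948, 2026.

[9] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, in Proc. IEEE Symposium on Foundations of Computer Science, 2014.

[10] Y. P. Liu and A. Sidford, *Faster divergence maximization for faster maximum flow*, arXiv:2003.08929, 2020.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Finite free convolutions of polynomials*, Probab. Theory Related Fields, 182 (2022), pp. 807–848.

[12] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

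[13] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019), pp. 6664–6684.

[14] T. Schmelzer and M. Stoll, *Non-negative conjugate gradients*, arXiv:2607.22121, 2026.

[15] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962), pp. 109–111.

[16] Y. Ye, *Toward probabilistic analysis of interior-point algorithms for linear programming*, Math. Oper. Res., 19 (1994), pp. 38–52.

[17] N. Zheng, K. Hayami, and J.-F. Yin, *Modulus-type inner outer iteration methods for nonnegative constrained least squares problems*, Technical Report NII-2016-001E, National Institute of Informatics, Tokyo, 2016.
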